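# Necessary Optimality Conditions for Coercive Control Problems in $L^p$: A Sharp Growth Threshold and the Failure of Tonelli's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tonelli's partial regularity theorem is shown to fail for optimal control problems with linear time-invariant dynamics and nonnegative controls. Given $1<p<\infty$, $r>2p-1$ and $0<T<1$, we construct a real-analytic integrand $L\ge |u|^p$, strictly convex in $u$, whose gradient in $(x,u)$ grows at most like $|u|^r$. Every optimal control of the resulting free-endpoint problem on $[0,1]$ is unbounded on every subinterval of $[0,T]$, and satisfies the first-order conditions, normal or abnormal, on none of them. The exponent is sharp. For smooth $p$-coercive problems with control-affine dynamics, mixed constraints $u_i\ge g_i(t,x)$ and a free endpoint, gradient growth of order $2p-1$ makes every local solution bounded and gives the first- and second-order necessary conditions. If the growth bound is replaced by o-minimal definability of the data, every local solution is locally bounded on an open dense set.

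## 1. Introduction

Fix $1<p<\infty$ and put $Z=W^{1,p}([0,1],\mathbb R^n)\times L^p([0,1],\mathbb R^m)$. We look for a pair $(x,u)\in Z$ that minimizes

$$J(x,u)=\int_0^1L(t,x(t),u(t))\,dt\tag{1.1}$$

subject to the state equation

$$\dot x(t)=f(t,x(t))+F(t,x(t))u(t)\quad\text{a.e.},\tag{1.2}$$

the initial condition

$$x(0)=c,\tag{1.3}$$

and the mixed constraints

$$u_i(t)\ge g_i(t,x(t))\quad\text{a.e.},\qquad i=1,\dots,l.\tag{1.4}$$

Here $0\le l\le m$. We set $g_i=0$ for $i>l$ and $W=\mathbb R_+^l\times\mathbb R^{m-l}$, so that (1.4) reads $u-g(t,x)\in W$.

Up to a normalization, the case $f=A(t)x$, $F=B(t)$, $l=m$ is the problem of Nguyen and Le [15]. They point out that existence theorems produce controls in $L^p$, while the usual optimality conditions, such as those of Páles and Zeidan [16], concern bounded controls. They obtain first- and second-order conditions in $L^p$ under hypotheses that restrict $L_x$ and $L_u$ to growth of order $|u|^{p-1}$. We ask what can be said about solutions in $L^p$ without such restrictions.

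For the basic problem $\dot x=u$, with $L$ smooth, strictly convex and superlinear in $u$, the answer is classical. Ball and Mizel [1], building on Manià [14], showed that a minimizer can have an unbounded derivative and violate the integrated Euler–Lagrange equation. Tonelli's theorem [21] confines this behavior to a closed null set, outside of which all the classical conditions apply. Clarke and Vinter extended the theorem to vector-valued nonsmooth problems [5] and to linear time-invariant systems with unconstrained controls [6]. It fails for merely continuous integrands, as shown by Gratwick and Preiss [11] and Gratwick [10].

Other work imposes growth conditions that exclude singularities altogether. Sarychev and Torres [18] treat unconstrained control-affine systems, for minimizers that are not abnormal. In the calculus of variations, Clarke's generalized Tonelli–Morrey condition [4] is roughly $|L_x|\le C(1+|L|)(1+|L_u|)$, which corresponds to growth of order $|u|^{2p-1}$.

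Our main result, Theorem 2.2, shows that beyond this exponent Tonelli's theorem breaks down completely in optimal control. Four triple integrators with the constraint $u\ge0$ suffice, and the integrand is real-analytic and strictly convex in $u$. Any deviation from the optimal trajectory on $[0,T]$ raises the cost by more than $1$, so the failure survives small uniform perturbations of $L$. The same happens without constraints, for a polynomial drift or for a linear system with measurable coefficients. We know of no earlier example with a smooth integrand in which the first-order conditions fail on every subinterval.

Two positive results, neither requiring convexity, mark the limits of this phenomenon. Theorem 2.1 shows that the exponent $2p-1$ suffices for (1.1)–(1.4), so the threshold is exact. Theorem 2.3 gives regularity on an open dense set, with no upper growth bound, for polynomial and more generally o-minimal data.

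Several ideas are borrowed. Lemma 4.3 is a form of Manià's argument, and singularities are also placed on a dense set in [10, 11]. The new mechanism is that each singularity is forced by its two neighbors through the state equation. The proof of Theorem 2.3 uses the cost as a new time, following Gamkrelidze [9] and [18]. It also adapts Sussmann's method of lifting abnormal extremals [20] (see [2, Appendix A]). Regularity on an open dense set for bounded controls goes back to [19].

Section 2 states the results and Section 3 collects the tools. Sections 4 and 5 establish two auxiliary theorems, from which the proofs are completed in Section 6. Section 7 gives examples.

## 2. Statement of the main results

Subintervals are compact and nondegenerate, and "bounded" means essentially bounded. A pair in $Z$ is *admissible* if it satisfies (1.2)–(1.4). An admissible pair $(\bar x,\bar u)$ is a *local solution* if its cost is finite and is minimal among the admissible pairs in a neighborhood in $Z$. A bar over a function means evaluation along this pair.

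We use the following assumptions.

**(H1)** The functions $L,f,F,g$ are measurable in $t$ and $C^2$ in $(x,u)$. On bounded sets of $(x,u)$, they and their $(x,u)$-derivatives up to order two are bounded and uniformly continuous in $(x,u)$, uniformly in $t$.

**(H2)** For each $M$ there are $a_M,C_M>0$ such that $L\ge a_M|u|^p-C_M$ when $|x|\le M$.

**(G$_r$)** For each $M$ there is $C_M$ such that $|L_x|+|L_u|\le C_M(1+|u|^r)$ when $|x|\le M$.

**(D)** For each $M$, the restrictions of $L,f,F,g$ to $t\in[0,1]$, $|x|\le M$, $u\in\mathbb R^m$ are definable in one o-minimal expansion of the real field.

Put

$$H=\psi_0L+\langle\psi,f+Fu\rangle+\langle\lambda,g-u\rangle .$$

An admissible pair $(\bar x,\bar u)$ is an *extremal on a subinterval $I$* if there are $\psi_0\in\{0,1\}$, an absolutely continuous $\psi\colon I\to\mathbb R^n$ with $(\psi_0,\psi)\ne0$, and a measurable $\lambda\colon I\to\mathbb R^m$ that satisfy the following a.e. on $I$.

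(a) *Adjoint equation:* $-\dot\psi=\bar H_x$.

(b) *Stationarity:* $\bar H_u=0$.

(c) *Complementarity:* $\lambda_i\ge0$ and $\lambda_i(\bar u_i-\bar g_i)=0$ for $i\le l$, and $\lambda_i=0$ for $i>l$.

When $\bar u$ is bounded, $(y,v)\in W^{1,2}\times L^2$ is a *critical direction* if

(C1) $\int_0^1(\bar L_xy+\bar L_uv)\,dt=0$;

(C2) $\dot y=\bar f_xy+(\bar F_xy)\bar u+\bar Fv$ and $y(0)=0$;

(C3) $(v-\bar g_xy)_i\ge0$ a.e. on $\{\bar u_i=\bar g_i\}$, for $i\le l$.

**Theorem 2.1.** *Assume* (H1), (H2) *and* (G$_{2p-1}$), *and let $(\bar x,\bar u)$ be a local solution. Then $\bar u$ is bounded. There are unique $\psi\in W^{1,\infty}$ and $\lambda\in L^\infty$ satisfying* (a)–(c) *on $[0,1]$ with $\psi_0=1$ and $\psi(1)=0$. For every critical direction,*

$$\int_0^1\big(\bar H_{xx}[y,y]+2\bar H_{xu}[y,v]+\bar H_{uu}[v,v]\big)\,dt\ge0.\tag{2.1}$$

For the negative result we consider three systems, with $c=0$, $g=0$ and $i=1,\dots,4$.

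**(S1)** $\dot z_i=u_i\ge0$, $\ \dot x_{i1}=z_i$, $\ \dot x_{i2}=x_{i1}$. Here $n=12$ and $m=l=4$.

**(S2)** $\dot z_i=u_i$, $\ \dot x_{ij}=z_i^{\,j}$ for $j=1,\dots,4$. Here $n=20$, $m=4$ and $l=0$.

**(S3)** $\dot z_i=\mathbf 1_{E_i}(t)\,u$, with disjoint measurable sets $E_i$. Here $n=4$, $m=1$ and $l=0$.

**Theorem 2.2.** *Let $1<p<P$ and $0<T<1$. For each of* (S1) *and* (S2), *and for* (S3) *with suitable sets $E_i$, there are a real-analytic $L\colon\mathbb R\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ and an admissible pair $(x^*,u^*)$ with the following properties.*

(i) *$L_{uu}$ is positive definite,* (G$_{2P-1}$) *holds, and $|u|^p\le L\le C_M(1+|u|^P)$ for $t\in[0,1]$, $|x|\le M$. The problem has a global solution.*

(ii) *Every admissible pair with $J(x,u)\le\min J+1$ satisfies $x=x^*$ on $[0,T]$.*

(iii) *For every such pair and every subinterval $I\subset[0,T]$, the control is unbounded on $I$ and the pair is not an extremal on $I$.*

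Every $r>2p-1$ equals $2P-1$ for some $P>p$, so Theorem 2.1 is sharp. The restriction $T<1$ is needed for (ii), since switching the control off near the free endpoint adds arbitrarily little cost.

**Theorem 2.3.** *Assume* (H1), (H2) *and* (D), *and let $(\bar x,\bar u)$ be a local solution. There is an open dense set $\mathcal O\subset(0,1)$ such that, on every subinterval of $\mathcal O$, the control $\bar u$ is bounded and $(\bar x,\bar u)$ is an extremal. The same holds if $x(1)$ is also prescribed.*

## 3. Basic definitions and preliminaries

An o-minimal expansion of the real field is a class of subsets of the spaces $\mathbb R^N$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A map is definable if its graph is. We use three facts.

**(O1)** [7] Given $\nu\ge1$ and finitely many definable subsets of $\mathbb R^N$ with definable maps on them, there is a finite partition of $\mathbb R^N$ into definable *cells*, compatible with the sets, on which the maps are $C^\nu$. Each cell is a locally closed $C^\nu$ submanifold that a coordinate projection maps diffeomorphically onto an open set. The boundary of a definable subset of $\mathbb R^N$ has dimension less than $N$.

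**(O2)** [7] A definable family of nonempty sets has a definable selection. Definable maps are Borel measurable, and their derivatives are definable.

**(O3)** [3] A bounded definable set in $\mathbb R^k$ is the union of the images of finitely many definable $C^2$ maps whose derivatives up to order two are bounded. Each map is defined on a product of $k$ factors equal to $(0,1)$ or $\{0\}$. Its $i$-th component depends only on the first $i$ variables and is strictly increasing in the $i$-th one.

**Lemma 3.1.** *Given a finite partition of $\mathbb R^N$ into cells, every continuous arc has a subarc lying in one cell.*

*Proof.* Each cell is a countable union of closed sets. Apply Baire's theorem to their preimages. $\square$

**Lemma 3.2.** *Let $\mathcal K\subset\mathbb R^N\times\mathbb R^d$ be bounded and definable, with fibers $\mathcal K_q$. Every point outside a definable set of dimension less than $N$ is the center of a ball $B$ such that*

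$$\mathcal K_q=\{\Phi(q,\omega):\omega\in\Omega\},\qquad q\in B.$$

*Here $\Omega$ is a bounded definable set, $\Phi$ is definable, and $\Phi,\Phi_q$ are bounded and Lipschitz on $B\times\Omega$.*

*Proof.* The maps in (O3) have the form $(\xi,\omega)\mapsto(a_j(\xi),b_j(\xi,\omega))$ on products $C_j\times\Omega_j$, with $a_j$ injective. Discard the boundaries of the sets $a_j(C_j)$, and the interior points near which $a_j^{-1}$ is not $C^2$. By (O1), the discarded set has dimension less than $N$.

A small closed ball around any other point either misses $a_j(C_j)$ or lies in an open set where $a_j^{-1}$ is $C^2$. Let $\Omega$ be the union of the $\Omega_j$ for the indices of the second kind, translated to have disjoint closures. On the $j$-th piece put $\Phi(q,\omega)=b_j(a_j^{-1}(q),\omega)$. $\square$

**Lemma 3.3** (Maximum principle [17]). *Let $\Omega$ be bounded, let $U\subset\mathbb R^k$ be open, and let $G,G_q$ be continuous on $U\times\overline\Omega$. Suppose that $(q,\omega)$ is time-optimal between its endpoints for $q'=G(q,\omega)$, with measurable controls in $\Omega$. Then there are a nowhere vanishing solution of $-\psi'=\psi G_q(q,\omega)$ and a constant $h\ge0$ such that*

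$$\psi G(q,\omega)=\sup_{\omega'\in\Omega}\psi G(q,\omega')=h\quad\text{a.e.}$$

**Lemma 3.4** (Whitney [22]). *Let $L^0\in C^2(\mathbb R^k)$, and let $\varepsilon$ be a positive continuous function on $\mathbb R^k$. There is a real-analytic $L$ with $|\partial^\alpha(L-L^0)|\le\varepsilon$ for $|\alpha|\le2$.*

## 4. A trajectory that cannot be varied

Given a reference trajectory $x^*$, put

$$\Pi(x,u)=\int_{\{|u|^{P-1}|x-x^*|\ge1\}}|u|^P\,dt .$$

This functional charges for moving fast while away from $x^*$.

**Theorem 4.1.** *Let $1<p<P$, $0<T<1$ and $M_1>0$. For each of* (S1) *and* (S2), *and for* (S3) *with suitable $E_i$, there are an admissible pair $(x^*,u^*)$ with $\|u^*\|_p\le1$ and a number $\varepsilon_0>0$ such that:*

(i) *on every subinterval of $[0,T]$, $x^*$ is not Lipschitz and none of the $z_i^*$ is constant;*

(ii) *if $(x,u)$ is admissible, $\|x-x^*\|_\infty\le\varepsilon_0$ and $\Pi(x,u)\le M_1$, then $x=x^*$ on $[0,T]$.*

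Fix $\beta$ with $1-1/p<\beta<1-1/P$, so that $|t|^{\beta-1}$ is locally in $L^p$. Put $K=6(8/\beta)^{1/\beta}$. Since $P-(P-1)/\beta<0$, there is $\rho_0>0$ such that

$$(2K)^{1-P}\rho^{\,P-(P-1)/\beta}>\max\{1,2M_1\}\qquad\text{for }0<\rho\le\rho_0.\tag{4.1}$$

*Construction.* A *dyadic interval of order $k$* is an interval $[jT2^{-k},(j+1)T2^{-k}]$ with $j\in\mathbb Z$. The only *node* of order $0$ is $T$. The nodes of order $k\ge1$ are the midpoints of the dyadic intervals of order $k-1$ in $[0,T]$.

We define functions $\varphi^k\colon[0,1]\to\mathbb R_+^4$, starting from $\varphi^{-1}=0$. At step $k$ we choose a width $\delta_k=T2^{-n_k}$, with $n_k$ an integer, and an index $i(\tau)\in\{1,\dots,4\}$ for each node $\tau$ of order $k$. On each interval $|t-\tau|<\delta_k$ we *replace* $\varphi^{k-1}$ by the peak

$$\beta|t-\tau|^{\beta-1}e_{i(\tau)},$$

where $e_1,\dots,e_4$ is the standard basis. The result is $\varphi^k$. Let $S_k$ be the union of these intervals.

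Take $i(T)=1$. Let $k\ge1$, and let $\tau$ be the midpoint of a dyadic interval $I\subset[0,T]$ of order $k-1$. We claim that some component of $\varphi^{k-1}$ vanishes a.e. on $I$.

Indeed, no earlier node is interior to $I$. Each half of the support of an earlier peak is a dyadic interval. If it overlaps $I$, then it contains $I$ or is contained in $I$, and in the second case its node is an endpoint of $I$. Among the peaks whose support contains $I$, the latest has overwritten the others on $I$. So at most three peaks contribute to $\varphi^{k-1}$ on $I$, which proves the claim.

Let $i(\tau)$ be the index of a vanishing component, taking $i(\tau)\equiv k\pmod 4$ whenever possible. For small $\delta_k$ we then have $\int_I\varphi_i^k>0$ for $i\equiv k\pmod4$ and all such $I$.

We choose $\delta_0,\eta_0,\delta_1,\eta_1,\dots>0$ in this order, with $\eta_k$ decreasing, so small that $\delta_0<1-T$, $\|\varphi^0\|_p\le\frac12$ and

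$$\delta_k\le T4^{-k-2},\qquad \delta_k^\beta\le\rho_0,\qquad \eta_k\le\delta_k^{\beta+2}/100.$$

For $k\ge1$ we also require

$$|S_k|+\|\varphi^k-\varphi^{k-1}\|_p\le2^{-k}\eta_{k-1},$$

and that $\eta_k$ be smaller than each of the positive integrals $\int_I\varphi_i^k$ just mentioned.

For a.e. $t$ the sequence $\varphi^k(t)$ is eventually constant. Its limit $\varphi\ge0$ has at most one nonzero component at each time, and

$$\|\varphi\|_p\le1,\qquad\|\varphi-\varphi^k\|_1\le\eta_k,\qquad\sum_{j>k}|S_j|\le\eta_k.\tag{4.2}$$

For (S1) and (S2) put $u^*=\varphi$. For (S3) put $E_i=\{\varphi_i>0\}$ and $u^*=|\varphi|$. In all cases $\dot z_i^*=\varphi_i$, and every admissible pair satisfies $|\dot z_i|\le|u|$.

Let $\tau$ be a node of order $k$, let $i=i(\tau)$, and put $y^*(t)=z_i^*(t)-z_i^*(\tau)$. This function is nondecreasing, and we claim that

$$\tfrac\beta2|t-\tau|^\beta\le|y^*(t)|\le2\delta_k^\beta\qquad\text{for }|t-\tau|\le\delta_k.\tag{4.3}$$

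The upper bound follows from (4.2). For the lower bound, note that the nodes of order $j>k$ lie at odd multiples of $T2^{-j}$ from $\tau$. If $[\tau,\tau+h]$ meets $N\ge1$ intervals of $S_j$, then $h\ge NT2^{-j-1}$. Therefore

$$\sum_{j>k}\big|S_j\cap[\tau,\tau+h]\big|\le\sum_{j\ge1}4h\,2^j\delta_j/T\le h/2 .$$

For $h\le\delta_k$, it follows that $\varphi_i\ge\beta h^{\beta-1}$ on at least half of $[\tau,\tau+h]$. The left side is symmetric, and (4.3) follows.

In the next three lemmas, $(x,u)$ is an admissible pair with $\Pi(x,u)\le M_1$.

**Lemma 4.2.** *Let $0<\rho\le\rho_0$. If a measurable set $E$ satisfies $|E|\le K\rho^{1/\beta}$ and $\int_E|u|\ge\rho$, then $|x-x^*|<\rho$ at some point of $E$.*

*Proof.* Put $R=\rho^{1-1/\beta}/(2K)$ and $E'=E\cap\{|u|\ge R\}$. Then $\int_{E'}|u|\ge\rho/2$, and (4.1) says that $R^{P-1}\rho>\max\{1,2M_1\}$. If $|x-x^*|\ge\rho$ on $E$, then $E'$ lies in the domain of integration of $\Pi$. Hence $\Pi\ge R^{P-1}\rho/2>M_1$, a contradiction. $\square$

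For a node $\tau$ of order $k$ and $i=i(\tau)$, write $y(t)=z_i(t)-z_i^*(\tau)$.

**Lemma 4.3.** *Suppose that there are $t_-\in[\tau-\delta_k,\tau)$ and $t_+\in(\tau,\tau+\delta_k]$ with*

$$y(t_-)\le\tfrac12y^*(t_-),\qquad y(t_+)\ge\tfrac12y^*(t_+).$$

*Then $x(\tau)=x^*(\tau)$.*

*Proof.* Suppose not. Then $|x-x^*|$ is bounded away from zero near $\tau$. Since $\Pi$ is finite, $u\in L^P$ near $\tau$. Hölder's inequality gives

$$|y(t)-y(\tau)|=O(|t-\tau|^{1-1/P})=o(|t-\tau|^\beta).$$

Assume first that $y(\tau)\le0$. By (4.3), $y<y^*/2$ immediately to the right of $\tau$. Let $t_1\le t_+$ be the first later time at which $y=y^*/2$, and put $\rho=y^*(t_1)/4\in(0,\rho_0]$. Thus $y(t_1)=2\rho$. Let $t_0$ be the last time in $(\tau,t_1)$ at which $y=\rho$.

On $E=[t_0,t_1]$ we have $|x-x^*|\ge y^*-y\ge y\ge\rho$. Also $\int_E|u|\ge\rho$, and (4.3) gives $|E|\le t_1-\tau\le(8\rho/\beta)^{1/\beta}$. This contradicts Lemma 4.2.

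If $y(\tau)>0$, apply the same argument to $-y$ and $-y^*$ on the left of $\tau$. $\square$

**Lemma 4.4.** *If $x=x^*$ at both endpoints of a dyadic interval $I\subset[0,T]$, then $x=x^*$ at its midpoint $\tau$.*

*Proof.* Let $k$ be the order of $\tau$, and put $i=i(\tau)$, $\delta=\delta_k$ and $\mu=\delta^\beta$. On $I$, the function $\varphi_i^k$ consists of the peak at $\tau$ alone. Hence (4.2) gives

$$\big|y^*(t)-\operatorname{sgn}(t-\tau)\min\{|t-\tau|,\delta\}^\beta\big|\le\eta_k\le\mu\delta^2/100,\qquad t\in I.\tag{4.4}$$

In particular, $y$ is within $\eta_k$ of $-\mu$ at the left endpoint of $I$, and within $\eta_k$ of $\mu$ at the right endpoint. We claim that

$$G=\{t\in I:|y(t)|\le\mu/2,\ \dot y(t)\ne0\}\quad\text{has measure at most }6\delta.\tag{4.5}$$

*System* (S1). Three integrations by parts show that the endpoint states determine $\int_I(t-\tau)^2u_i$. Therefore

$$\int_I(t-\tau)^2u_i=\int_I(t-\tau)^2\varphi_i\le2\mu\delta^2+\eta_k\le3\mu\delta^2 .$$

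Since $u_i\ge0$, its integral over $I\setminus[\tau-3\delta,\tau+3\delta]$ is at most $\mu/3$. On that set, $|y|\ge\mu-\eta_k-\mu/3>\mu/2$.

*System* (S2). The endpoint states determine the integral over $I$ of every quartic polynomial in $z_i$. By (4.4), $|(y^*)^2-\mu^2|$ is at most $\mu^2$ for $|t-\tau|\le\delta$, and at most $\mu^2\delta$ elsewhere on $I$. Therefore

$$\int_I(y^2-\mu^2)^2=\int_I\big((y^*)^2-\mu^2\big)^2\le3\mu^4\delta .$$

The first integrand is at least $\mu^4/2$ on $G$.

*System* (S3). Up to a null set, $G\subset E_i\cap I$, and $|E_i\cap I|\le2\delta+\eta_k$ by (4.2).

This proves (4.5). Put $\rho=\mu/8$ and $E=G\cap\{3\rho\le y\le4\rho\}$. The function $y$ crosses $[3\rho,4\rho]$ on $I$, so $\int_E|u|\ge\rho$. Moreover $|E|\le6\delta\le K\rho^{1/\beta}$.

By Lemma 4.2 there is $t_+\in E$ with $|y(t_+)-y^*(t_+)|<\rho$. Then $2\rho<y^*(t_+)<5\rho$. Hence $t_+\in(\tau,\tau+\delta)$ by (4.4), and $y(t_+)\ge3\rho>y^*(t_+)/2$. The band $[-4\rho,-3\rho]$ gives $t_-$ in the same way, and Lemma 4.3 applies. $\square$

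*Proof of Theorem 4.1.* The nodes are dense in $[0,T]$, so (4.3) shows that $x^*$ is Lipschitz on no subinterval. Given $i$, every subinterval contains a dyadic interval $I$ of some order $k-1$ with $k\equiv i\pmod4$. Then $\int_I\varphi_i\ge\int_I\varphi_i^k-\eta_k>0$. This proves (i).

For (ii), take $\varepsilon_0=\beta\delta_0^\beta/4$. By (4.3), Lemma 4.3 applies at $\tau=T$ with $t_\pm=T\pm\delta_0$. Thus $x(T)=x^*(T)$. Also $x(0)=x^*(0)$. Lemma 4.4 and induction give $x=x^*$ at every node, and hence on $[0,T]$. $\square$

## 5. The optimal control problem as a time-optimal problem

Fix an o-minimal structure, and write $\hat w=(1,w)\in\mathbb R^{1+m}$, with coordinates indexed from $0$ to $m$. A *tame problem* consists of the following definable data:

- a set $O$ in a Euclidean space;
- linear subspaces $V_q\subset\mathbb R^{1+m}$ and matrices $\mathcal F(q)$, for $q\in O$;
- a function $\ell\colon O\times W\to\mathbb R$ with $\ell(q,w)\ge a(1+|w|)^p$ for some $a>0$.

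A *process* is an absolutely continuous arc $q$ in $O$, together with a measurable control $w$ in $W$, such that

$$\hat w\in V_q,\qquad\dot q=\mathcal F(q)\hat w\quad\text{a.e.},$$

and whose cost $\int\ell(q,w)\,dt$ is finite. It is *minimizing* if no process with the same endpoints, of any duration, costs less. Subarcs of a minimizing process are minimizing. They are also nonconstant, since half of a constant subarc would be a cheaper competitor.

**Theorem 5.1.** *The control of a minimizing process of a tame problem is bounded on some subinterval.*

*Proof.* Suppose not. Choose a counterexample with $d=\max_q\dim V_q$ as small as possible and, subject to this, with $N=\dim O$ as small as possible. A counterexample remains one when we pass to a subarc, or shrink $O$ and $V_q$ while keeping that subarc a process.

*Step 1: reduction to smooth data.* Take $\nu=N+3$ in (O1). By Lemma 3.1, we may replace $O$ by one cell of any given cell partition of $O$. By minimality, this changes neither $d$ nor $N$.

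In particular, we may assume that $O$ is a cell. Since $\dot q\in T_qO$ a.e., we may replace $V_q$ by $\{v\in V_q:\mathcal F(q)v\in T_qO\}$. A coordinate projection then gives an equivalent problem with $O$ open in $\mathbb R^N$.

Repeating the reduction and using (O2), we may assume that $V_q$ has a definable $C^\nu$ orthonormal frame $e_1(q),\dots,e_d(q)$, and that the fields $X_i=\mathcal Fe_i$ are $C^\nu$. Let $D^j$ be the span of their iterated brackets of length at most $j$. We may assume that $D^1,\dots,D^{N+1}$ have constant ranks.

The rank of $D^1$ is positive, and the ranks increase strictly until they stabilize. Hence $D^N=D^{N+1}=:D$, and $D$ is involutive by the Jacobi identity. Shrink $O$ to a ball on which $D$ has a frame $Y_1,\dots,Y_k$ of such brackets. By the Frobenius theorem, a subarc lies in a coordinate patch $\Sigma$ of a leaf of $D$.

*Step 2: the maximum principle.* Put $W_q=\{w\in W:\hat w\in V_q\}$ and

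$$\mathcal K_q=\Big\{\ell(q,w)^{-1}\big(\langle\hat w,e_i(q)\rangle\big)_{i=1}^d:\ w\in W_q\Big\}.$$

This family is bounded and definable. As in Step 1, a subarc avoids the exceptional set of Lemma 3.2. So we may assume that $\mathcal K_q=\Phi(q,\Omega)$ on $O$.

The change of time $ds=\ell\,dt$ turns processes into trajectories of

$$q'=\sum_i\Phi_i(q,\omega)X_i(q),\qquad\omega\in\Omega,\tag{5.1}$$

and turns cost into duration. A measurable $\omega$ is supplied by (O2).

Conversely, along a trajectory of (5.1), the vector $v=\sum_i\Phi_ie_i$ equals $\hat w/\ell(q,w)$ for a measurable $w\in W_q$. Its component $v_0$ is positive and bounded. Hence $t=\int v_0\,ds$ has an absolutely continuous inverse, and we recover a process whose cost is the duration.

Our arc is therefore time-optimal for (5.1). Apply Lemma 3.3 on $\Sigma$ and return to the time $t$. We obtain $h\ge0$ and a nowhere vanishing covector $\psi(t)\in D_{q(t)}^*$. Put $\sigma=\sum_i\psi(X_i)e_i\in V_q$. For a.e. $t$,

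$$\langle\sigma,\hat w(t)\rangle=h\,\ell(q,w(t)),\qquad\langle\sigma,\hat w\rangle\le h\,\ell(q,w)\quad\text{for all }w\in W_q.\tag{5.2}$$

There are three cases.

*Case 1: $h>0$.* Since $\sigma$ is continuous and $p>1$, the equality in (5.2) bounds the control. This is a contradiction.

*Case 2: $h=0$ and $\sigma\not\equiv0$.* Pass to a subarc on which $\sigma\ne0$. For $1\le i\le l$, let $Z_i$ be the definable set of pairs $(q,\sigma)$ with these two properties:

- the coordinate $v_i$ is not identically zero on $V_q$;
- $w_i=0$ on the set $Q=\{w\in W_q:\langle\sigma,\hat w\rangle=0\}$.

We claim that $(q(t),\sigma(t))\in\bigcup_iZ_i$ for a.e. $t$. Otherwise, consider a time outside this union at which $w(t)\in W_q$ and (5.2) holds. The set $Q$ is nonempty and convex. Averaging gives a point of $Q$ with $w_i>0$ for every $i\le l$ such that $v_i\not\equiv0$ on $V_q$.

This point is interior to $W_q$ relative to the affine space $A=\{w:\hat w\in V_q\}$. The affine function $\langle\sigma,\hat w\rangle$ attains its maximum $0$ there, so it vanishes on $A$. The vectors $\hat w$ with $w\in A$ span $V_q$. Hence $\sigma=0$, a contradiction, and the claim follows.

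By Lemma 3.1, a subarc of $(q,\sigma)$ lies in a single $Z_i$. On it, $w_i=0$ a.e. Restrict $O$ to the points where $v_i\not\equiv0$ on $V_q$, and replace $V_q$ by $V_q\cap\{v_i=0\}$. This lowers $d$, a contradiction.

*Case 3: $\sigma\equiv0$.* All the functions $\psi(X_i)$ vanish, so the terms containing $\Phi_q$ drop out of the adjoint equation. For every $C^1$ section $Y$ of $D$, it follows that

$$\frac d{dt}\psi(Y)=\sum_i\langle\hat w,e_i\rangle\,\psi([X_i,Y]).\tag{5.3}$$

Put $\xi_j=\psi(Y_j)$. Expanding $[X_i,Y_j]$ in the frame turns (5.3) into $\dot\xi=\mathcal G(q,\xi)\hat w$, with a definable matrix $\mathcal G$.

Since $\psi\ne0$ on $D$, there is a shortest iterated bracket on which $\psi$ does not vanish identically. It has the form $[X_{i_0},Y]$ with $\psi(Y)\equiv0$. Expand in the frame again to write $\psi([X_i,Y])=\gamma_i(q,\xi)$, with $\gamma$ definable. On a subarc we have $\gamma\ne0$, while (5.3) gives $\sum_i\gamma_i\langle\hat w,e_i\rangle=0$.

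Consider the tame problem with state $(q,\xi)\in\{\gamma\ne0\}$, dynamics $(\mathcal F,\mathcal G)$, the same cost, and the subspaces

$$\Big\{v\in V_q:\sum_i\gamma_i(q,\xi)\langle v,e_i(q)\rangle=0\Big\}.$$

Its processes project to processes of the former problem with the same cost. So the lifted subarc is minimizing, and it has the same control. The new subspaces have dimension $d-1$, a contradiction. $\square$

## 6. Proofs of the main results

*Proof of Theorem 2.2.* Put $M_0=2^p+4$ and apply Theorem 4.1 with $M_1=2^PM_0$. Let $\kappa=2^{1-P}/3$ and $R_k=2^k$. Choose:

- a smooth $\chi\colon\mathbb R^n\to[0,1]$, equal to $0$ for $|x|\le\kappa$ and to $1$ for $|x|\ge2\kappa$;
- a smooth convex $\Theta\colon\mathbb R^m\to[0,\infty)$ with bounded gradient, equal to $0$ for $|u|\le\frac12$ and at least $1$ for $|u|\ge1$;
- polynomial maps $\pi_k$ with $\|\pi_k-x^*\|_\infty\le\kappa R_k^{1-P}$.

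For a number $\Gamma>0$ fixed below, choose also a polynomial map $\pi$ with $\Gamma\|\pi-x^*\|_\infty^2\le1$. Define

$$S(t,x,u)=\sum_{k\ge0}\chi\big(R_k^{P-1}(x-\pi_k(t))\big)\,R_k^P\,\Theta(u/R_k),$$

$$L^0=1+(1+|u|^2)^{p/2}+\Gamma|x-\pi(t)|^2+S.$$

Only the terms with $R_k\le2|u|$ contribute to $S$. Thus $L^0$ is smooth, and $L^0_{uu}$ is positive definite. Since $\Theta(u)\le C|u|$, summing geometric series gives

$$S\le C|u|^P,\qquad|S_u|\le C|u|^{P-1},\qquad|S_x|\le C|u|^{2P-1}.$$

Apply Lemma 3.4 with $\varepsilon\le1$ small enough to keep the Hessian in $u$ positive definite. The resulting $L$ satisfies the bounds in (i).

In each of the three systems, weak convergence of controls in $L^p$ implies uniform convergence of trajectories. As $L$ is coercive and convex in $u$, the direct method gives a global solution. This proves (i).

We have $S(t,x^*(t),u)=0$, so $J(x^*,u^*)\le2^p+3$.

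Suppose next that $|u|\ge1$ and $|u|^{P-1}|x-x^*(t)|\ge1$. Take $k$ with $R_k\le|u|<2R_k$. Then $R_k^{P-1}|x-\pi_k(t)|\ge3\kappa-\kappa$, so $S\ge R_k^P\ge2^{-P}|u|^P$. For $|u|<1$ we have $L\ge1\ge|u|^P$. Hence $\Pi\le2^PJ$.

An admissible pair with $J\le\min J+1$ has $J\le M_0$. It therefore satisfies

$$\Pi(x,u)\le M_1,\qquad\|u\|_p^p\le M_0,\qquad\|x-x^*\|_2\le(1+\sqrt{M_0})/\sqrt\Gamma .$$

The trajectories with $\|u\|_p^p\le M_0$ form a compact subset of $C([0,1],\mathbb R^n)$ that does not depend on $\Gamma$. So for large $\Gamma$ the last bound implies $\|x-x^*\|_\infty\le\varepsilon_0$. Fix such a $\Gamma$. Theorem 4.1(ii) now gives (ii).

By Theorem 4.1(i), $u$ is unbounded on every subinterval $I\subset[0,T]$. Suppose that $(x,u)$ is an extremal on $I$.

If $\psi_0=1$, then (b), (c) and convexity give

$$|u|^p-C\le L(t,x,u)-L(t,x,0)\le\langle L_u,u\rangle=-\langle\psi,Fu\rangle\le C|u|.$$

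Thus $u$ is bounded on $I$, a contradiction.

Let $\psi_0=0$, and denote the costate of $z_i$ by $\zeta_i$. Recall that $z_i$ is not constant on $I$.

- In (S1), $\zeta_i=\lambda_i$ is a polynomial in $t$ that vanishes a.e. on the set $\{u_i>0\}$, which has positive measure. So it vanishes identically. The other costates are, up to sign, its derivatives.
- In (S2), $\zeta_i=0$ by (b). The costates $\zeta_{ij}$ of $x_{ij}$ are constants, and (a) gives $\sum_jj\zeta_{ij}z_i^{j-1}=0$ on $I$. So they all vanish.
- In (S3), $\zeta_i$ is constant and vanishes a.e. on $E_i\cap I$, which has positive measure.

In each case $\psi=0$, a contradiction. This proves (iii). $\square$

For the remaining proofs we substitute $w=u-g(t,x)\in W$ and put

$$\tilde f=f+Fg,\qquad\Lambda(t,x,w)=L(t,x,g(t,x)+w),\qquad M=\|\bar x\|_\infty+2 .$$

For $|x|\le M$, the functions $\tilde f,F,g$ are bounded and Lipschitz in $x$, and $\Lambda(t,x,0)$ is bounded. Moreover, for some $a,C>0$,

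$$\Lambda+C\ge a(1+|w|)^p.\tag{6.1}$$

*Proof of Theorem 2.1.* By (G$_{2p-1}$), $|\Lambda_x|\le C_0\max\{1,|w|\}^{2p-1}$ for $|x|\le M$. By (6.1), there are $R_0\ge1$ and $\gamma>0$ such that

$$\bar\Lambda(t)-\Lambda(t,x,0)\ge\gamma|\bar w(t)|^p\qquad\text{if }|\bar w(t)|>R_0,\ |x|\le M.$$

Suppose that $\bar w$ is unbounded. For $R>R_0$ put $A_R=\{|\bar w|>R\}$ and $\varepsilon_R=\int_{A_R}|\bar w|$. Then $\varepsilon_R>0$, and $\varepsilon_R\to0$ as $R\to\infty$. Define

$$\theta(t,x)=\begin{cases}0,&|\bar w(t)|\le R_0,\\ \min\{1,\,C_0\gamma^{-1}|\bar w(t)|^{p-1}|x-\bar x(t)|\},&R_0<|\bar w(t)|\le R,\\ 1,&t\in A_R.\end{cases}$$

Let $x$ solve $\dot x=\tilde f(t,x)+(1-\theta(t,x))F(t,x)\bar w$ with $x(0)=c$. While $|x|\le M$, the function $\Delta=|x-\bar x|$ satisfies

$$\dot\Delta\le C(1+|\bar w|^p)\Delta+C\,\mathbf 1_{A_R}|\bar w|,$$

with $C$ independent of $R$. Gronwall's inequality gives $\Delta\le C_1\varepsilon_R$. For large $R$, the solution therefore exists on $[0,1]$ and $\Delta\le1$.

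Write $\theta=\theta(t,x(t))$ and consider

$$(1-\theta)\Lambda(t,x,\bar w)+\theta\Lambda(t,x,0)-\bar\Lambda(t).\tag{6.2}$$

Where $|\bar w|\le R_0$, this is at most $C_0R_0^{2p-1}\Delta$. Elsewhere it is at most

$$(1-\theta)C_0|\bar w|^{2p-1}\Delta-\theta\gamma|\bar w|^p.$$

The last quantity is nonpositive by the choice of $\theta$, and is at most $-\gamma R^{p-1}|\bar w|$ on $A_R$. So the integral of (6.2) is at most

$$(C_0C_1R_0^{2p-1}-\gamma R^{p-1})\varepsilon_R,$$

which is negative for large $R$. Also $\int\theta|\bar w|^p\to0$ as $R\to\infty$, by dominated convergence.

For fixed $R$, choose measurable sets $G_j\supset A_R$ with $\mathbf 1_{G_j}\to\theta$ weakly$^*$ in $L^\infty$. The controls $w_j=(1-\mathbf 1_{G_j})\bar w$ take values in $W$, are bounded by $R$, and converge weakly$^*$ to $(1-\theta)\bar w$. Hence their trajectories converge uniformly to $x$. Their costs minus $J(\bar x,\bar u)$ converge to the integral of (6.2), and $\|w_j-\bar w\|_p^p\to\int\theta|\bar w|^p$.

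Taking first $R$ and then $j$ large, we obtain cheaper admissible pairs arbitrarily close to $(\bar x,\bar u)$ in $Z$. This contradiction shows that $\bar u$ is bounded.

The rest is standard. With $\psi_0=1$, condition (b) reads $\lambda=\bar L_u+\bar F^T\psi$. Then (a) is a linear equation with bounded coefficients, and $\psi(1)=0$ determines its solution.

Let $h\in L^\infty$ satisfy $\bar w+\epsilon h\in W$ a.e. for small $\epsilon>0$. Let $(y,v)$ solve (C2) with $v=\bar g_xy+h$. The pair generated by $\bar w+\epsilon h$ equals $(\bar x,\bar u)+\epsilon(y,v)+o(\epsilon)$ in $L^\infty$. Along admissible pairs, $L=H-\langle\psi,\dot x\rangle+\langle\lambda,w\rangle$. Integration by parts and Taylor's formula show that the cost changes by

$$\epsilon\int_0^1\langle\lambda,h\rangle\,dt+\frac{\epsilon^2}2\mathcal Q(y,v)+o(\epsilon^2),\tag{6.3}$$

where $\mathcal Q$ is the integral in (2.1). Nonnegativity of the first term for all such $h$ gives (c).

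Finally, let $(y,v)$ be critical and put $h=v-\bar g_xy$. By (a), (b) and (C2), the integral in (C1) equals $\int\langle\lambda,h\rangle$. With (c) and (C3), this gives $\langle\lambda,h\rangle=0$ a.e.

Let $h^k$ equal $h$ where $|h|\le k$ and $\bar w_i\notin(0,1/k)$ for all $i\le l$, and let it vanish elsewhere. Then (6.3) applies to $h^k$ and gives $\mathcal Q\ge0$ for the corresponding direction. Since $h^k\to h$ in $L^2$, inequality (2.1) follows. $\square$

*Proof of Theorem 2.3.* Consider the tame problem with

$$q=(t,x)\in(0,1)\times\{|x|<M\},\quad V_q=\mathbb R^{1+m},\quad\mathcal F(q)\hat w=(1,\tilde f+Fw),\quad\ell=\Lambda+C.$$

We claim that the given solution is a minimizing process on every sufficiently short subinterval $I\subset(0,1)$. A competitor has the same duration, because $t$ is a state. If it is cheaper, (6.1) gives

$$a\int_I(1+|w|)^p\le\int_I(\bar\Lambda+C),$$

and the right side tends to zero with $|I|$. Splicing the competitor into $(\bar x,\bar u)$ then gives a cheaper admissible pair that is close in $Z$ and has the same final state. This proves the claim.

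By Theorem 5.1, every subinterval contains one on which $\bar u$ is bounded. So the set $\mathcal O$ of points near which $\bar u$ is bounded is open and dense.

On a subinterval $I\subset\mathcal O$, the control $\bar w$ is bounded by compactness. It locally minimizes a $C^1$ functional on the convex set $L^\infty(I,W)$, subject to the $n$ equations that fix the final state on $I$. The Fritz John multiplier rule (see [12, 13]) gives $\psi_0\in\{0,1\}$ and a final value of $\psi$, not both zero. The first-order part of the computation (6.3) then gives (a)–(c) on $I$. $\square$

## 7. Some examples

The first example shows that even the Legendre condition, which involves no multiplier here, can fail at a global solution.

**Example 7.1.** Take (S2) and the integrand of Theorem 2.2. Let $\zeta\colon[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,T/2]$ and to $0$ on $[T,1]$. Put

$$\tilde L=L+\zeta(t)e^{-N|u|^2}.$$

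The costs of all pairs with $u=u^*$ on $[0,T]$ increase by the same amount, which is at most $1$. All other pairs already cost more than $\min J+1$. Hence the global solutions are unchanged.

Since $\sum_k|S_k|<T/4$, we have $u^*=0$ on a subset of $[0,T/2]$ of positive measure. There $\tilde L_{uu}=L_{uu}-2N\,\mathrm{Id}$, which is negative definite for large $N$, although the controls are unconstrained.

**Example 7.2.** Let $b\ge0$ be any function with $\|b\|_p\le1$. Add the equation $\dot z_5=u_5\ge0$ to (S1), and put $u_5^*=b$.

The proofs of Lemmas 4.2–4.4 are unchanged, and they give equality of the whole state. So the construction of $L$ applies with $M_0=3^p+4$. Every global solution then has $u_5=b$ on $[0,T]$. Thus a component of an optimal control need have no regularity beyond membership in $L^p$.

**Example 7.3.** Let $f,F,g$ be real-analytic on $\mathbb R\times\mathbb R^n$, and let

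$$L=(1+|u|^2)^{p/2}+\sum_{j=1}^kQ_j(t,x,u)^2,$$

where the $Q_j$ are polynomials in $u$ with real-analytic coefficients. Assumptions (H1) and (H2) hold, and (D) holds in the structure $\mathbb R_{\mathrm{an},\exp}$ [8].

If every $Q_j$ has degree at most $p-\frac12$ in $u$, then Theorem 2.1 applies. Theorem 2.3 applies whatever the degrees are, so the behavior in Theorem 2.2 cannot occur for these integrands.

## 8. Conclusions

For smooth $p$-coercive problems of the form (1.1)–(1.4), gradient growth of order $2p-1$ guarantees bounded optimal controls and the first- and second-order necessary conditions. For every larger exponent, the first-order conditions can fail on all subintervals of $[0,T]$, even with linear time-invariant dynamics and an analytic integrand that is strictly convex in the control. Definable data exclude this failure.

We have not determined whether the open set in Theorem 2.3 always has full measure, or whether conclusion (iii) of Theorem 2.2 can occur for a global solution when $L\le C(1+|u|^p)$.
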